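# Oracle Inference for Factor Loadings in Network-linked Data with Correlated Individual Factors

Claude

*Autonomous unpublished manuscript*

## Summary

When observations carry both network links and high-dimensional variables, a latent factor may act on the links, on the variables, or on both. Li, Xu & Zhu (2025) showed that the loadings can be estimated as well as by regression on all the true network factors, provided that these are orthogonal to the factors specific to the variables. We remove the orthogonality between the two types of individual factors and let the angle between them tend to zero. We also lower the asymptotic variance to that of an oracle who observes the factors and knows which are shared. We assume finitely many factors, well conditioned within each source and with vanishing leverages, and independent errors with bounded fifth moments. Our estimator attains the oracle variance when

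$$\gamma=\theta^2\min(d,\ s,\ ns^2/p)\to\infty .$$

Here $n$ and $p$ count nodes and variables, $\theta$ measures the angle, $d$ is the order of the average and maximum expected degrees, and $s$ is the strength of the loadings. With Gaussian errors and all three types of factors present, this condition is necessary for any estimator to have the oracle limit uniformly over the model. In that setting, if $\min(d,s,ns^2/p)\to\infty$, the minimax rate for a shared loading is $\min\{1,n^{-1/2}(1+\gamma^{-1})\}$.

*Some key words:* Factor analysis; Identifiability; Instrumental variable; Minimax rate; Network-linked data.

## 1. Introduction

Factor models describe many correlated variables through a few latent quantities, and their interpretation rests on the loadings. In high dimensions, the precision of a loading estimator depends on the constraints that identify the model (Bai & Li, 2012). A network among the observations gives a second view of the latent structure, which can replace some of these constraints.

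Li, Xu & Zhu (2025) developed this idea in a model with network-specific factors $Z_1$, shared factors $Z_2$ and variable-specific factors $Z_3$. They regress the variables on a spectral estimate of $(Z_1,Z_2)$. Their main result, Theorem 4, gives the coefficients the limiting variance of regression on the true $(Z_1,Z_2)$. This leaves two questions. Each of their sets of identifiability conditions requires $Z_1^TZ_3=0$, which restricts the distribution of the data, and without which the regression is generally inconsistent. Can this be dropped? Their variance also pays for estimating the coefficients of $Z_1$, which are zero. Can that cost be avoided?

Shared and individual components have been studied for tabular data (Lock et al., 2013; Feng et al., 2018), multiple networks (MacDonald et al., 2022; Tian et al., 2024), and networks with covariates (James et al., 2024). Andreou et al. (2019) and Kong et al. (2026) give distribution theory for tabular group factor models. On nearly aligned individual components, the closest results are those of Yang & Ma (2025) and Song, Yang & Ma (2026). The latter find the minimax rate for the shared subspace of two tabular views, and show that alignment contributes terms of first and second order in the noise. The two terms of our remainder are counterparts of theirs. However, an error bound for a whole subspace includes the errors in all $n$ factor scores. It gives neither the limit law of a loading nor the condition under which that law is the oracle one.

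This paper makes three contributions, under the regularity conditions of Section 3. First, on the modelling side, we require only linear independence of the factors, together with normalizations that do not restrict the data. Second, on the inferential side, we construct an estimator with the oracle limit whenever $\gamma\to\infty$. Its variance is never larger than that of Li, Xu & Zhu (2025), and can be smaller by an arbitrarily large factor. Third, on the side of optimality, we show that $\gamma\to\infty$ is necessary in the Gaussian model with all three types of factors. We also find the minimax rate when this condition fails but $\min(d,s,ns^2/p)$ diverges. Proofs are in the Appendix.

## 2. The Generalized Factor Model

### 2.1. Model Setup

We observe an $n\times p$ matrix $Y$ and a symmetric adjacency matrix $A$ with zero diagonal. The latent matrix $Z=(Z_1,Z_2,Z_3)$ is nonrandom, with rows $z_i^T$ and blocks of fixed widths $k_1$, $k_2\ge1$ and $k_3$. Write

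$$X=(Z_1,Z_2),\quad F=(Z_2,Z_3),\quad r=k_1+k_2,\quad q=k_2+k_3,\quad k=k_1+k_2+k_3 .$$

The model is

$$Y=1_n\mu^T+F\Lambda^T+\mathcal E,\tag{1}$$

$$A_{il}\overset{ind.}{\sim}\mathrm{Bernoulli}(P_{il})\ \ (i<l),\qquad P=\rho(\alpha1_n^T+1_n\alpha^T+XX^T),\tag{2}$$

with $A$ independent of $\mathcal E$. Li, Xu & Zhu (2025) take $\rho=1$. We allow a given $\rho\in(0,1]$, which fixes the unit of $X$ in sparse networks.

Let $Y_j$ and $\mathcal E_j$ denote columns. The $j$th row of $\Lambda=(\Lambda_2,\Lambda_3)$ is $\lambda_j^T=(\lambda_{j,2}^T,\lambda_{j,3}^T)$. The Gram matrices of $Z$, $X$, $F$, $Z_2$ and $Z_3$, divided by $n$, are $M_Z$, $M_{12}$, $M_{23}$, $M_2$ and $M_3$. We write $H$ for the centring matrix of conformable size, $\Pi_B$ for the projection onto $\mathrm{col}(B)$, and $\|\cdot\|$ for the spectral norm.

### 2.2. Identifiability Conditions

We use the normalization

$$1_n^TZ=0,\qquad Z_2^TZ_3=0,\qquad M_3=I_{k_3}.\tag{3}$$

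**Theorem 1.** *Suppose that $Z$ is centred and that $X$, $F$ and $\Lambda$ have full column rank. Then $(P,EY)$ has a representation (1)–(2), possibly with other block widths, in which $Z$ and $\Lambda$ have full column rank and (3) holds. This representation is unique up to separate orthogonal transformations of $Z_1$, $Z_2$ and $Z_3$ and the corresponding transformations of $\Lambda$.*

The theorem adapts the arguments of Feng et al. (2018) and MacDonald et al. (2022). It shows that (3) is only a choice of coordinates, whereas the truth of $Z_1^TZ_3=0$ is determined by $(P,EY)$. When that equation fails, least squares on the true $X$ has bias $(X^TX)^{-1}X^TZ_3\lambda_{j,3}$. When it holds, our $\Lambda_2$ is the parameter of Li, Xu & Zhu (2025), given the same rotation convention.

### 2.3. Estimation Approach

The shared factors correspond to the null space of $(X,F)$, a fact that Tian et al. (2024) use for pairs of networks. At small angles, this null space is sensitive to the bias from multiplying a noisy estimate by itself. We therefore construct two measurements of $(X,F)$ with conditionally independent errors, and use their cross-product. This draws on instrumental variable factor analysis (Madansky, 1964; Bollen, 1996) and on sample splitting for eigenvector functionals (Koltchinskii et al., 2020).

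Assign each node to one of $I_0,I_1,I_2$ and each variable to one of $J_0,J_1,J_2$, independently and uniformly at random. Let $A^{ab}$ and $P^{ab}$ be the $I_a\times I_b$ blocks. A subscript $[a]$ selects the nodes in $I_a$, and a subscript $(a)$ selects the variables in $J_a$. The block widths are taken as known until Section 4.

*Step 1: Measuring the Network Factors.* Let $\hat d$ be the average degree of the bipartite graph $A^{12}$. In this graph, delete the edges at all nodes of degree above $\hat d^{3/2}$. Multiply the resulting block by $H$ on both sides, and let $V_1,V_2$ be $n^{1/2}$ times its leading $r$ left and right singular vectors. Set

$$\tilde X_a=HA^{0a}V_a/\hat d\quad(a=1,2),\qquad \hat S=\rho V_1^TA^{11}V_1/\hat d^{\,2}.$$

*Step 2: Measuring the Factors of the Variables.* For $a=0,1,2$, let $U_a$ be $n^{1/2}$ times the leading $q$ eigenvectors of

$$K_a=HY_{(a)}Y_{(a)}^TH-(n-1)^{-1}\|HY_{(a)}\|_F^2\,H .$$

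Put $\hat s=\|K_0\|/n$ and $\tilde F_a=K_aU_0/(n\hat s)$ for $a=1,2$. Let $\hat M$ be the symmetric part of

$$n^{-1}\tilde F_1^T\tilde F_2(U_0^T\tilde F_2)^{-1}U_0^T\tilde F_1 .$$

*Step 3: Separating the Shared Factors.* Form

$$\hat T_a=n^{-1/2}(\tilde X_a,\ H\tilde F_{a[0]}),\qquad \hat\Gamma=\hat T_2^T\hat T_1 .$$

Let $\hat W$ contain the right singular vectors for the $k_2$ smallest singular values of $\hat\Gamma$. Denote its first $r$ rows by $\hat W_X$ and its last $q$ rows by $\hat W_F$, and set

$$\hat C_2=-\hat W_F(\hat W_X^T\hat S\hat W_X)^{-1/2}.$$

Choose a $q\times k_3$ matrix $\hat C_3$ with $\hat C_2^T\hat M\hat C_3=0$ and $\hat C_3^T\hat M\hat C_3=I$. Put $\hat C=(\hat C_2,\hat C_3)$ and $\hat F=(\hat Z_2,\hat Z_3)=\tilde F_1\hat C$.

*Step 4: Estimating the Loadings.* For variable $j$, take the instrument $U=U_0$ if $j\notin J_0$, and $U=U_2$ otherwise. Set

$$\hat\lambda_j=(U^T\hat F)^{-1}U^TY_j,\qquad \hat\Psi_{jj}=\max\{n^{-1}\|HY_j\|^2-\hat\lambda_j^T\hat C^T\hat M\hat C\hat\lambda_j,\ 1/\log n\}.$$

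If a step is undefined, set $\hat\lambda_j=0$. The procedure needs no knowledge of the angle or the loading strength. The value of $\rho$ affects only the units of $\hat Z_2$ and $\hat\Lambda_2$.

## 3. Theoretical Analysis

### 3.1. Asymptotic Properties of Loading Estimators

Let $n\to\infty$, with $p$, $\rho$, $s\in[q,p]$ and $\theta\in(0,1]$ allowed to depend on $n$. Fix a constant $C_0$ and a sequence $h_n\to0$. Our assumptions are as follows.

I. Equation (3) holds. The eigenvalues of $M_{12}$ and $M_{23}$ lie in $[C_0^{-1},C_0]$, those of $M_Z$ are at least $\theta^2/C_0$, and $\max_iz_i^T(Z^TZ)^{-1}z_i\le h_n$.

II. For all $i$ and $l$, $0\le P_{il}\le\min(1,C_0\rho)$.

III. The eigenvalues of $\Lambda^T\Lambda/s$ lie in $[C_0^{-1},C_0]$, and $\max_j\|\lambda_j\|\le C_0$.

IV. The entries $\epsilon_{ij}$ of $\mathcal E$ are independent, with mean zero, variance $\Psi_{jj}\in[C_0^{-1},C_0]$ and $E|\epsilon_{ij}|^5\le C_0$.

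Up to constants, $\theta$ is a lower bound for the smallest angle between $Z_1$ and $Z_3$ after $Z_2$ is projected out. The leverages in Assumption I vanish if, for example, the $z_i$ are bounded and $n\theta^2\to\infty$. Assumption II permits an indefinite $P$. In Assumption III, $s=p$ gives pervasive factors and smaller $s$ gives weak ones. Define

$$d=n\rho,\qquad \nu=\min(d,\ s,\ ns^2/p),\qquad \gamma=\theta^2\nu,\qquad \delta=n^{-1/2}(\gamma^{-1/2}+\gamma^{-1}).$$

Thus $\nu$ is the signal-to-noise ratio per node in the weaker source, and $\gamma$ discounts it by the squared angle. Our main result is the following.

**Theorem 2.** *Suppose that Assumptions I–IV hold, $\nu\to\infty$ and $n^{1/2}\gamma\to\infty$. There is a random orthogonal matrix $O=\mathrm{diag}(O_2,O_3)$, common to all variables, such that for each $j$,*

$$O\hat\lambda_j-\lambda_j=(F^TF)^{-1}F^T\mathcal E_j+O_p(\delta).\tag{4}$$

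*In particular, under Assumptions I–IV and $\gamma\to\infty$,*

$$(nM_{23}/\Psi_{jj})^{1/2}(O\hat\lambda_j-\lambda_j)\to\mathcal N(0,I_q).$$

The matrix $O$ reflects the indeterminacy in Theorem 1. For the shared factors it is removed by either of two conventions, labelled as in Li, Xu & Zhu (2025).

V. Either (IC1) $s=p$ and $\Lambda_2^T\Psi^{-1}\Lambda_2/p$ is diagonal, or (IC2) $M_2$ is diagonal. The diagonal entries decrease with gaps of at least $C_0^{-1}$. To fix signs, for each $l\le k_2$ a known node $i_l$ has $(Z_2)_{i_ll}\ge C_0^{-1}$ and $\|z_{i_l}\|\le C_0$.

Let $\hat Q$ contain the ordered eigenvectors of $p^{-1}\sum_j\hat\lambda_{j,2}\hat\lambda_{j,2}^T/\hat\Psi_{jj}$ under IC1, or of $\hat C_2^T\hat M\hat C_2$ under IC2. Choose their signs so that $(\hat Z_2\hat Q)_{i_ll}\ge0$. Put $\tilde\lambda_{j,2}=\hat Q^T\hat\lambda_{j,2}$ and $\tilde M_2=\hat Q^T\hat C_2^T\hat M\hat C_2\hat Q$.

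**Corollary 1.** *Under Assumptions I–V and $\gamma\to\infty$, for each $j$,*

$$(nM_2/\Psi_{jj})^{1/2}(\tilde\lambda_{j,2}-\lambda_{j,2})\to\mathcal N(0,I_{k_2}).\tag{5}$$

*This remains true with $\tilde M_2$ and $\hat\Psi_{jj}$ in place of $M_2$ and $\Psi_{jj}$.*

The variance $\Psi_{jj}M_2^{-1}$ is the information bound for Gaussian regression on an observed $F$. In comparison, the shared block of the variance in Theorem 4 of Li, Xu & Zhu (2025) is the limit of

$$\Psi_{jj}\{Z_2^T(I-\Pi_{Z_1})Z_2/n\}^{-1}\ \succeq\ \Psi_{jj}M_2^{-1}.$$

Equality holds only if $Z_1^TZ_2=0$, which two of their three sets of conditions do not require. If $k_1=k_2=1$ and the two factors have correlation $\varrho$, the ratio of the variances is $(1-\varrho^2)^{-1}$. The gain is available in their own setting with pervasive factors and $p\to\infty$, because $\rho=\theta=1$ and $s=p$ give $\gamma=\min(n,p)$.

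*Remark 1.* Their theorem has no condition on loading strength and states weaker conditions on the errors. It therefore covers some orthogonal models that ours does not, such as those with fixed $p$. The next subsection shows that, without orthogonality, our strength condition is needed for (5).

### 3.2. Optimality of the Threshold

Let $k_1,k_2,k_3\ge1$, let $nh_n\to\infty$, and let $C_0$ exceed a constant depending only on $k$. For given $(p,\rho,s,\theta)$, let $\Theta_n$ be the set of parameters satisfying Assumptions I–V with IC2, $i_l=l$ and Gaussian errors. Define

$$\tau_n=\min\{1,\ n^{-1/2}(1+\gamma^{-1})\}.$$

**Theorem 3.** *Consider estimation of the shared loading $\lambda_{1,2}$ of the first variable.*

*(1) An estimator with the limit (5) along every parameter sequence in $\Theta_n$ exists if and only if $\gamma\to\infty$.*

*(2) If $\nu\ge1$, then for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\check\lambda}\ \sup_{\Theta_n}\ \mathrm{pr}(\|\check\lambda-\lambda_{1,2}\|\ge c\tau_n)\ge1/4 .$$

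*(3) If $\nu\to\infty$, the projection of $\tilde\lambda_{1,2}$ onto the ball of radius $C_0$ has error $O_p(\tau_n)$, uniformly over $\Theta_n$.*

When $\nu\to\infty$, the theorem gives three boundaries for uniform inference. The oracle limit is attainable exactly when $\gamma\to\infty$, the root-$n$ rate exactly when $\gamma$ is bounded away from zero, and consistency exactly when $n^{1/2}\gamma\to\infty$. For a dense network with $s=p\asymp n$, oracle inference is possible for angles $\theta\gg n^{-1/2}$, and consistent estimation for $\theta\gg n^{-3/4}$. At a fixed angle, the expected degree may diverge arbitrarily slowly.

## 4. Estimating the Number of Shared Factors

The ranks $r$ and $q$ each concern a single source, while $k_2$ depends on both. Since $\hat\Gamma$ is computed from $r$ and $q$ alone, it can be used to select $k_2$. Put $\hat\nu=\min(\hat d,\hat s,n\hat s^2/p)$, and let $\hat k_2$ be the number of singular values of $\hat\Gamma$ below $(\log n)/(n^{1/2}\hat\nu)$.

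**Theorem 4.** *Suppose that Assumptions I–IV hold, $r$ and $q$ are known, $\nu\to\infty$ and $n^{1/2}\gamma/\log n\to\infty$. Then $\mathrm{pr}(\hat k_2=k_2)\to1$.*

These rate conditions follow from $\gamma\to\infty$. The normal limits of Section 3.1 therefore remain valid when $k_2$ is estimated.

## 5. Discussion

Under our assumptions, correlation between the individual factors has no first-order cost for the loadings as long as $\gamma\to\infty$. Although the procedure splits the data, it loses no efficiency in this regime, because the final regression uses all $n$ nodes.

Some questions remain. For bounded $\gamma$ we determine the rate, but not the best constant or a limit law. When $k_2\ge2$, the lower triangular convention for $\Lambda_2$ is covered only up to the rotation in Theorem 2. Our lower bounds are uniform statements over $\Theta_n$, and smaller submodels may be easier. The finite-sample effect of splitting has not been examined here.

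## Appendix: Proofs

Throughout, $C$ denotes constants depending only on $C_0$ and $k$. A matrix is called *regular* if its singular values lie in $[C^{-1},C]$. Put $\eta=(n\nu)^{-1/2}$ and $\zeta=n^{-1/2}\nu^{-1}$, so that $\delta=\eta/\theta+\zeta/\theta^2$. Note that $\nu\le n$.

### A.1. Proof of Theorem 1

Let $\mathcal S=\mathrm{col}(X)\cap\mathrm{col}(F)$. Choose an orthogonal matrix $R$ whose last columns span $\{x:Xx\in\mathcal S\}$, and set $(Z_1,Z_2)=XR$. Let $n^{-1/2}Z_3$ be an orthonormal basis of the orthogonal complement of $\mathcal S$ in $\mathrm{col}(F)$, and re-express $\Lambda$ in the new basis. Then (3) holds, and a dimension count gives full column rank.

In any such representation, $HPH=\rho XX^T$ determines $X$ up to an orthogonal matrix, and $H(EY)=F\Lambda^T$ determines $\mathrm{col}(F)$. Full rank forces $\mathrm{col}(Z_2)=\mathcal S$. The orthogonal matrix relating two representations is therefore block triangular, and hence block diagonal. Equation (3) determines $Z_3$ up to an orthogonal matrix. Finally, $EY$ determines $\mu$ and $\Lambda$, and $P1_n$ determines $\alpha$. ∎

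### A.2. The two measurements

We use the Davis–Kahan and Wedin theorems and the following published bounds.

(F1) *Le, Levina & Vershynin (2017, Theorem 1.1).* Consider a graph on $N$ nodes with independent edges, and let $d_*$ be $N$ times the largest edge probability. With probability at least $1-N^{-1}$ the following holds. If the weights of edges at any set of at most $10N/d_*$ nodes are reduced, leaving maximum degree $d'$, then the resulting matrix is within $C(d_*^{1/2}+d'^{1/2})$ of the expected adjacency matrix in spectral norm.

(F2) *Vershynin (2011, Theorem 1.1).* Let $B$ be a fixed $m_1\times m_2$ matrix. Let $D$ be $m_2\times m_3$, with independent centred entries whose fifth absolute moments are at most $C_0$. Then $E\|BD\|\le C\|B\|(m_1^{1/2}+m_3^{1/2})$.

Let $\mathcal F$ be generated by the two partitions, $A^{12}$ and $Y_{(0)}$.

**Lemma 1.** *Under Assumptions I–IV and $\nu\to\infty$, statements (a) and (b) hold on an $\mathcal F$-measurable event whose probability tends to one, and (c) holds.*

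*(a) For each $a$, $Z^TZ/4\preceq Z_{[a]}^THZ_{[a]}\preceq Z^TZ$. Also $\hat d/d$ and $\hat s/s$ lie in $[C^{-1},C]$.*

*(b) For $a=1,2$, there are regular $\mathcal F$-measurable matrices $G_a^X,G_a^F$ with*

$$\tilde X_a=(HX_{[0]}+n^{1/2}N_a^X)G_a^X,\qquad \tilde F_a=(F+n^{1/2}N_a^F)G_a^F .$$

*Given $\mathcal F$, the pair $(N_1^X,N_1^F)$ is independent of $(N_2^X,N_2^F,U_2)$. Each of the four noise matrices $N$ satisfies*

$$E(\|u^TN\|^2\mid\mathcal F)\le C\eta^2\|u\|^2\quad\text{for every fixed }u.\tag{6}$$

*(c) We have $\hat S=(G_1^X)^TG_1^X+O_p(\eta)$ and $n^{-1/2}\|(I-\Pi_F)U_a\|=O_p(\nu^{-1/2})$ for each $a$.*

*Proof. The partitions.* Let $w_i^T$ be the rows of an orthonormal basis of $\mathrm{col}(1_n,Z)$. Then

$$E\Big\|\sum_{i\in I_a}w_iw_i^T-I/3\Big\|_F^2\le\sum_i\|w_i\|^4\le(k+1)(h_n+n^{-1})\to0 .$$

Hence, with probability tending to one, $\sum_{i\in I_a}(c+z_i^Tx)^2\ge(nc^2+\|Zx\|^2)/4$ for all $c$ and $x$. This gives $|I_a|\ge n/4$ and, on minimizing over $c$, the lower matrix bound in (a). The upper bound is immediate. Similarly,

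$$E\|\Lambda_{(a)}^T\Lambda_{(a)}-\Lambda^T\Lambda/3\|_F^2\le\sum_j\|\lambda_j\|^4\le Cs,$$

so $\Lambda_{(a)}^T\Lambda_{(a)}/s$ is regular with probability tending to one. We condition on partitions with these properties.

*The network.* The matrix $HP^{12}H=\rho HX_{[1]}X_{[2]}^TH$ has exactly $r$ nonzero singular values, all of order $d$. By Assumption II,

$$Cnd\ge1^TP^{12}1\ge\|P^{12}\|_F^2/(C_0\rho)\ge nd/C .$$

Thus the bipartite graph has $d_*\asymp d$, and Chebyshev's inequality gives $\hat d\asymp d$ with probability tending to one.

Each degree has mean and variance at most $Cd$. For fixed $c>0$, the expected number of degrees above $cd^{3/2}$ is therefore $O(n/d^2)=o(n/d)$. So (F1) applies, and the trimmed block is within $O_p(d^{3/4})=o_p(d)$ of $P^{12}$. By Wedin's theorem, the angles between $\mathrm{col}(V_a)$ and $\mathrm{col}(HX_{[a]})$ are $o_p(1)$. Also $1^TV_a=0$. Hence $G_a^X=\rho X_{[a]}^TV_a/\hat d$ is regular with probability tending to one.

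Centring removes $\alpha$, so $HP^{0a}V_a/\hat d=HX_{[0]}G_a^X$ and

$$N_a^X=n^{-1/2}H(A^{0a}-P^{0a})V_a(G_a^X)^{-1}/\hat d .$$

The entries of $A^{0a}$ are independent given $\mathcal F$, so the left side of (6) is at most $C\rho\|u\|^2/d^2=C\|u\|^2/(nd)$. The conditional mean of $\hat S$ is $(G_1^X)^TG_1^X+O(n^{-1})$, the error coming from the zero diagonal. Its entries have conditional variance at most $C\rho^3n^2/d^4=C/(nd)$. This proves the claim for $\hat S$.

*The variables.* Put $\Sigma_a=F\Lambda_{(a)}^T\Lambda_{(a)}F^T$, $\psi_a=\sum_{j\in J_a}\Psi_{jj}$ and

$$\Xi_a=F\Lambda_{(a)}^T\mathcal E_{(a)}^TH+H\mathcal E_{(a)}\Lambda_{(a)}F^T+H(\mathcal E_{(a)}\mathcal E_{(a)}^T-\psi_aI)H .$$

Then

$$K_a-\Sigma_a=\Xi_a-(n-1)^{-1}\mathrm{tr}(\Sigma_a+\Xi_a)H .$$

For fixed unit vectors $u$ and $v$, independence across variables and the moment bound give $E(u^T\Xi_av)^2\le C(ns+p)$. By Minkowski's inequality, the same bound holds for the second moment of $\mathrm{tr}(\Xi_a)/(n-1)$. Since $\mathrm{tr}(\Sigma_a)\le Cns$,

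$$E\{u^T(K_a-\Sigma_a)v\}^2\le C(ns+p+s^2)\le C(ns)^2\eta^2.\tag{7}$$

We also need a spectral norm bound. The first two terms of $\Xi_a$ are $O_p(ns^{1/2})$. The diagonal part of $\mathcal E_{(a)}\mathcal E_{(a)}^T-\psi_aI$ has Frobenius norm $O_p\{(np)^{1/2}\}$. Its off-diagonal part is four times the average of $D\mathcal E_{(a)}\mathcal E_{(a)}^T(I-D)$ over all diagonal zero-one matrices $D$. For each $D$, the matrices $D\mathcal E_{(a)}$ and $(I-D)\mathcal E_{(a)}$ are independent. Two applications of (F2) bound the expected norm of the product by

$$Cn^{1/2}E\|D\mathcal E_{(a)}\|\le C\{n+(np)^{1/2}\}.$$

Since $|\mathrm{tr}(\Xi_a)|\le(n-1)\|\Xi_a\|$, we obtain $\|K_a-\Sigma_a\|=O_p(ns\nu^{-1/2})$.

The $q$ nonzero eigenvalues of $\Sigma_a$ have order $ns$. The Weyl and Davis–Kahan theorems now give the claims for $\hat s$ and $U_a$. Consequently, with probability tending to one, $1_n^TU_a=0$, the matrices $U_a^TF/n$ are regular, and so are

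$$G_a^F=\Lambda_{(a)}^T\Lambda_{(a)}F^TU_0/(n\hat s).$$

For $a=1,2$, the matrix $K_a$ is independent of $U_0$. Hence (7) proves (6) for $N_a^F=n^{-1/2}(K_a-\Sigma_a)U_0(G_a^F)^{-1}/(n\hat s)$. The independence in (b) holds because $(A^{01},Y_{(1)})$ and $(A^{02},Y_{(2)})$ are independent given $\mathcal F$. ∎

### A.3. The shared directions

Put

$$T=n^{-1/2}H(X_{[0]},F_{[0]}),\qquad N_a=(N_a^X,HN^F_{a[0]}),\qquad G_a=\mathrm{diag}(G_a^X,G_a^F).$$

Then $\hat T_a=(T+N_a)G_a$, and $N_a$ satisfies (6). Summing (6) over coordinate vectors gives $E(\|N_2\|_F^2\mid\mathcal F)\le Cn\eta^2$. Applying (6) to $N_1$, with the columns of $N_2$ as $u$, gives $E(\|N_2^TN_1\|_F^2\mid\mathcal F)\le Cn\eta^4=C\zeta^2$. The same argument applies to $N_a^F$, so

$$N_2^TN_1=O_p(\zeta),\qquad (N_2^F)^TN_1^F=O_p(\zeta).\tag{8}$$

**Lemma 2.** *Under the conditions of Theorem 2, the ordered singular values of $\hat\Gamma$ satisfy $\sigma_{k+1}(\hat\Gamma)=O_p(\zeta)$ and $\mathrm{pr}\{\sigma_k(\hat\Gamma)\ge\theta^2/C\}\to1$. There is an orthogonal $O=\mathrm{diag}(O_2,O_3)$ with*

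$$G_1^F\hat C=O+O_p(\delta),\qquad \hat C^T\hat M\hat C=O^TM_{23}O+O_p(\delta).\tag{9}$$

*Proof.* The conditions imply $\delta\to0$. By Lemma 1(a), $T$ has rank $k$ and nonzero singular values in $[\theta/C,C]$. Its null space consists of the vectors with blocks $(0,x,-x,0)$, $x\in\mathbb R^{k_2}$. Take a thin singular value decomposition $T=QDR_1^T$, and let $R_0$ be an orthonormal basis of the null space. For $a,b\in\{0,1\}$, define

$$\Gamma_{ab}=R_a^T(T+N_2)^T(T+N_1)R_b .$$

By (6), $Q^TN_a=O_p(\eta)$. Together with (8), this gives

$$\Gamma_{11}=D\{I+O_p(\delta)\}D,\quad D^{-1}\Gamma_{10}=O_p(\theta\delta),\quad \Gamma_{01}D^{-1}=O_p(\theta\delta),\quad \Gamma_{00}=O_p(\zeta).$$

The first relation and the regularity of $G_1,G_2$ give the bound on $\sigma_k(\hat\Gamma)$. Since $\theta^2\delta^2\le2\eta^2+2\zeta^2/\theta^2=o(\zeta)$, we also have

$$\Gamma_{00}-\Gamma_{01}\Gamma_{11}^{-1}\Gamma_{10}=O_p(\zeta).$$

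Subtracting this Schur complement from the block $\Gamma_{00}$ leaves a matrix of rank $k$. Thus $\sigma_{k+1}(\hat\Gamma)=O_p(\zeta)$, and so $\hat\Gamma\hat W=O_p(\zeta)$.

Write $G_1\hat W=R_1x_1+R_0x_0$, where $\|x_0\|\le C$. Then

$$\Gamma_{11}x_1+\Gamma_{10}x_0=R_1^TG_2^{-T}\hat\Gamma\hat W=O_p(\zeta),$$

so $x_1=O_p(\zeta/\theta^2+\delta)=O_p(\delta)$. By the form of the null space, there is a $k_2\times k_2$ matrix $B$, regular with probability tending to one, such that

$$G_1^X\hat W_X=\begin{pmatrix}0\\B\end{pmatrix}+O_p(\delta),\qquad G_1^F\hat W_F=\begin{pmatrix}-B\\0\end{pmatrix}+O_p(\delta).$$

Lemma 1(c) gives $\hat W_X^T\hat S\hat W_X=B^TB+O_p(\delta)$. With $O_2=B(B^TB)^{-1/2}$, it follows that $G_1^F\hat C_2=(O_2^T,0)^T+O_p(\delta)$.

Next, (6), (8) and $\zeta\le\eta$ give

$$n^{-1}\tilde F_1^T\tilde F_2=(G_1^F)^TM_{23}G_2^F+O_p(\eta),\qquad (U_0^T\tilde F_2)^{-1}U_0^T\tilde F_1=(G_2^F)^{-1}G_1^F+O_p(\eta).$$

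Hence $\hat M=(G_1^F)^TM_{23}G_1^F+O_p(\eta)$, and $\hat C_3$ exists and is bounded with probability tending to one. Let $B_2,B_3$ be the two row blocks of $G_1^F\hat C_3$. Since $M_{23}=\mathrm{diag}(M_2,I)$, the equations defining $\hat C_3$ give $O_2^TM_2B_2=O_p(\delta)$ and then $B_3^TB_3=I+O_p(\delta)$. Taking $O_3=B_3(B_3^TB_3)^{-1/2}$ proves (9). ∎

### A.4. Proofs of Theorems 2 and 4

Both instruments $U\in\{U_0,U_2\}$ are independent of $N_1^F$ given $\mathcal F$. By (6) and (9), $U^T\hat F/n=(U^TF/n)O+O_p(\delta)$. With probability tending to one, $U^TF/n$ is regular and $U^T1_n=0$. Therefore

$$O\hat\lambda_j=(I+\Delta_U)\{\lambda_j+(U^TF)^{-1}U^T\mathcal E_j\},\qquad\Delta_U=O_p(\delta),\tag{10}$$

where $\Delta_U$ depends on $j$ only through the choice of instrument. By Lemma 1(c),

$$(U^TF)^{-1}U^T-(F^TF)^{-1}F^T=(U^TF)^{-1}U^T(I-\Pi_F)$$

has Frobenius norm $O_p(\eta)$. Given the partitions, this matrix is independent of $\mathcal E_j$, so its product with $\mathcal E_j$ is $O_p(\eta)$. This proves (4).

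If $\gamma\to\infty$, then $\nu\to\infty$ and $n^{1/2}\delta\to0$. The leverages of $F$ are at most $h_n$, so Lyapunov's theorem applies to $(\Psi_{jj}F^TF)^{-1/2}F^T\mathcal E_j$. This proves Theorem 2.

For Theorem 4, Lemma 1(a) shows that the threshold has order $\zeta\log n$. This is much larger than $\zeta$ and, by assumption, much smaller than $\theta^2$. Lemma 2 and $r+q-k=k_2$ complete the proof. ∎

### A.5. Proof of Corollary 1

By (6) and (9), row $i_l$ of $\hat Z_2$ is within $o_p(1)$ of row $i_l$ of $Z_2O_2$. Thus the sign rule is correct with probability tending to one whenever the eigenvectors are consistent up to sign.

Under IC2, (9) and the eigenvalue gaps give $\hat Q=O_2^T+O_p(\delta)$. Hence, under the rate conditions of (4),

$$\tilde\lambda_{j,2}-\lambda_{j,2}=(Z_2^TZ_2)^{-1}Z_2^T\mathcal E_j+O_p(\delta).\tag{11}$$

Under IC1, it suffices to show that

$$p^{-1}\sum_j\{O_2\hat\lambda_{j,2}\hat\lambda_{j,2}^TO_2^T/\hat\Psi_{jj}-\lambda_{j,2}\lambda_{j,2}^T/\Psi_{jj}\}=o_p(n^{-1/2}),\tag{12}$$

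because then $\hat Q=O_2^T+o_p(n^{-1/2})$. Treat separately the two groups of variables that use the same instrument $U$. Put $x_j=(U,F,1_n)^T\mathcal E_j/n$ and $w_j=\|\mathcal E_j\|^2/n-\Psi_{jj}$. Given the partitions and $U$, the pairs $(x_j,w_j)$ in a group are independent and centred, with $E\|x_j\|^4\le Cn^{-2}$ and $Ew_j^2\le Cn^{-1}$.

Let $e_j$ collect the errors of $O\hat\lambda_j$ and of $\hat\Psi_{jj}$ before truncation. Expanding with (9) and (10) gives

$$\|e_j-\mathcal L_j(x_j,w_j)\|\le K(\delta+\|x_j\|^2),$$

where $K=O_p(1)$ is free of $j$ and $\mathcal L_j$ is linear. Each coefficient of $\mathcal L_j$ is a finite sum of products of a bounded deterministic number and an $O_p(1)$ variable free of $j$. It follows that $p^{-1}\sum_j\|e_j\|^2=O_p(n^{-1})$. It also follows that, for bounded deterministic linear maps $\mathcal D_j$,

$$p^{-1}\sum_j\mathcal D_je_j=O_p\{(np)^{-1/2}+\delta+n^{-1}\}.$$

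Let $\chi(y)=1/\max(y,1/\log n)$. For $\psi\in[C_0^{-1},C_0]$, large $n$ and all real $e$,

$$|\chi(\psi+e)-\psi^{-1}|\le C|e|\log n,\qquad|\chi(\psi+e)-\psi^{-1}+e\psi^{-2}|\le Ce^2\log n,$$

as is seen by separating $|e|\le\psi/2$ from $|e|>\psi/2$. Each summand in (12) is therefore of the form $\mathcal D_je_j+O(\|e_j\|^2\log n)$. Since $p\to\infty$ and $\delta=o(n^{-1/2})$, (12) follows.

In both cases, Theorem 2 now gives (5). Equations (4) and (9) also give $\hat\Psi_{jj}-\Psi_{jj}=o_p(1)$ and $\tilde M_2-M_2=o_p(1)$. ∎

### A.6. A family of submodels

Notation in the last two subsections is local, and KL denotes Kullback–Leibler divergence. Let $m=2\lfloor n/(2k)\rfloor$. Take disjoint node sets $S_0,\dots,S_{k-1}$ of size $m$, and disjoint variable sets $L_1,\dots,L_q$ of size $\lfloor s/q\rfloor$ with $1\in L_2$. For $l\ge1$, let $u_l$ vanish outside $S_l$ and take the values $\pm1$ equally often on $S_l$. Let $\xi$ vanish outside $S_0$ and have arbitrary entries $\pm1$ on $S_0$. For $|t|\le1/2$ and $|g|\le n^{-1/2}$, put

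$$v_1=u_1+t\theta\xi,\qquad v_2=u_2+\theta\xi,\qquad u=(u_1,u_2),\qquad v=(v_1,v_2).$$

Let $a=1_{L_1}+g1_{\{1\}}$ and $b=-1_{L_2}$ in $\mathbb R^p$, and take standard normal errors. We choose the submodel according to a term that attains the minimum in $\nu$.

*Case 1: $\nu=d$.* Take $P=\rho(1_n1_n^T/2+vv^T/8)$ and $EY=u_1a^T+u_2b^T$.

*Case 2: $\nu=s$.* Take $P=\rho(1_n1_n^T/2+uu^T/8)$ and $EY=v_1a^T+v_2b^T$.

*Case 3: $\nu=ns^2/p$.* Proceed as in Case 2, but draw $a_j,b_j$ for $j\ge2$ independently from $\mathcal N(0,\omega)$, where $\omega=s/p$. Here $\nu\le\min(s,n)$ implies $p\ge ns$ and $\omega\le\min(n^{-1},p^{-1/2})$.

If $k>3$, add the remaining factors as multiples of $u_3,\dots,u_{k-1}$. Those entering the network have distinct fixed multipliers in $(0,8^{-1/2})$, in decreasing order, and the others have multiplier $(n/m)^{1/2}$. Those entering $Y$ have loadings $1_{L_3},\dots,1_{L_q}$. These additions do not involve $(t,g,\xi)$ and do not affect any divergence below. Label the nodes so that the $l$th shared factor is positive at node $l$, with node 1 in $S_1$.

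To verify the assumptions, let $c_t=(1+t^2)^{-1/2}$ and $w=c_t(tu_1+u_2)$. Rotating the pair $(v_1,v_2)$ gives

$$c_t(v_1-tv_2)=c_t(u_1-tu_2),\qquad c_t(tv_1+v_2)=w+\theta\xi/c_t .$$

So the first shared factor is $8^{-1/2}c_t(u_1-tu_2)$. The two individual factors are multiples, of order one, of $w$ and $w+\theta H\xi/c_t$; the means are absorbed by $\alpha$ and $\mu$. The vectors $H\xi,u_1,\dots,u_{k-1}$ are orthogonal, with bounded entries and squared norms in $[2m/3,m]$. This gives Assumptions I and V, with leverages $O(1/n)$. Moreover, $P_{il}/\rho\in[1/4,3/4]$. Assumption III holds for large $n$ in Cases 1 and 2. In Case 3 it holds with probability tending to one, by Chebyshev's inequality and $\omega\log p\to0$.

In every case $(M_2)_{11}=m/(8n)\to1/(8k)$, and the first coordinate of $\lambda_{1,2}$ is

$$\ell(t,g)=8^{1/2}c_t(g+t).$$

For two matrices $v,v'$ of the above form, the laws of $(A,Y_2,\dots,Y_p)$ satisfy

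$$\mathrm{KL}\le C\nu\|v-v'\|_F^2,\tag{13}$$

with the loadings integrated out in Case 3. To see this, note that $\|vv^T-v'v'^T\|_F^2\le Cn\|v-v'\|_F^2$. Case 1 then follows from the Bernoulli bound $(P_{il}-P'_{il})^2/\{P'_{il}(1-P'_{il})\}$, and Case 2 from the formula for a Gaussian mean shift. In Case 3 the columns are independent with covariance $I+\omega vv^T$, and we use

$$\mathrm{KL}\{\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\}\le\tfrac12\|\Sigma-\Sigma'\|_F^2\qquad(\Sigma,\Sigma'\succeq I).\tag{14}$$

This holds because the symmetrized divergence is $\tfrac12\mathrm{tr}\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}$.

The term $\gamma^{-1}$ in the rate requires averaging over $\xi$, for which we use the following lemma.

**Lemma 3.** *Let $\xi_1,\dots,\xi_m$ be independent uniform signs. Let $Q$ be the law of data $(B,D_1,\dots,D_m)$, where, given $(\xi,B)$, the $D_i$ are independent with densities $f_{\xi_i}$. Under $Q_0$, let $B$ have the same law, and let the $D_i$ be independent of $B$ and of each other, with density $f_0$. Suppose that $\int f_xf_{x'}/f_0\le\exp(\kappa xx')$ for $x,x'=\pm1$ and some $\kappa\in[0,1]$. Suppose also that changing one sign changes the law of the data given $\xi$ by at most $\iota$ in* KL. *Then*

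$$\mathrm{KL}(Q,Q_0)\le2m\kappa(\kappa+\iota).$$

*Proof.* Let $\pi_i=E(\xi_i\mid B,D_1,\dots,D_{i-1})$. Given these data, $D_i$ has density $\{(1+\pi_i)f_1+(1-\pi_i)f_{-1}\}/2$. Its chi-squared divergence from $f_0$ is at most

$$\cosh\kappa-1+\pi_i^2\sinh\kappa\le\kappa^2+2\kappa\pi_i^2 .$$

By Jensen's inequality, $E\pi_i^2$ can only increase if we condition on all the data and all the other signs. Given the other signs, let $p_\pm$ be the densities of the data under $\xi_i=\pm1$. The resulting second moment is

$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(p_+^{1/2}-p_-^{1/2})^2\le\iota .$$

The chain rule for KL completes the proof. ∎

### A.7. Proof of Theorem 3

*Part (1).* Sufficiency is Corollary 1. Conversely, suppose that such an estimator exists, with first coordinate $\check\ell$, and that $\gamma\le\bar\gamma<\infty$ along a subsequence. Convergence along every parameter sequence is uniform convergence in the bounded Lipschitz metric, so it also holds under the mixtures of Case 3.

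Fix $\xi$ and $\varepsilon>0$, and compare $(t,g)=(\varepsilon n^{-1/2},n^{-1/2})$ with $(0,0)$. The limits of $n^{1/2}\check\ell$ are $\mathcal N\{8^{1/2}(1+\varepsilon),8k\}$ and $\mathcal N(0,8k)$, whose divergence is $(1+\varepsilon)^2/(2k)$.

The column $Y_1$ is independent of the other data, and its mean changes by $gu_1$ or $gv_1$. It contributes $1/(2k)+o(1)$ to the divergence between the data laws. By (13), the other data contribute at most $C\nu mt^2\theta^2\le C\bar\gamma\varepsilon^2$. The data processing inequality and the lower semicontinuity of KL under weak convergence give

$$(1+\varepsilon)^2/(2k)\le1/(2k)+C\bar\gamma\varepsilon^2 .$$

This is false for small $\varepsilon$.

*Part (2).* We use Le Cam's method. If two mixtures are within $1/2$ in total variation and their target values differ by at least $2t$, every estimator errs by at least $t$ with probability at least $1/4$ under one of them.

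Fix a small constant $c_1\in(0,1/2]$. If $\gamma>c_1$, then $\tau_n\le Cn^{-1/2}$. It then suffices to compare $(t,g)=(0,0)$ with $(0,n^{-1/2})$, whose divergence is at most $1/(2k)\le1/6$, and to use Pinsker's inequality.

If $\gamma\le c_1$, take $g=0$ and

$$t=c_1\min\{1,(n^{1/2}\gamma)^{-1}\}.$$

Then $t\ge c_1\tau_n/2$, and $t\ge n^{-1/2}$ for large $n$. Let $Q_+$ and $Q_-$ be the data laws at $t$ and $-t$, with $\xi$ uniformly distributed. Their targets differ by at least $2t$. In each case we apply Lemma 3, with $B$ consisting of all data other than the $D_i$, $i\in S_0$.

In Case 1, take $D_i=(A_{il})_{l\in S_1}$, and let $f_0$ be the product of Bernoulli$(\rho/2)$ laws. Then $\int f_xf_{x'}/f_0=(1+\kappa xx'/m)^m$, where

$$\kappa=\frac{m(\rho t\theta/8)^2}{(\rho/2)(1-\rho/2)}\le t^2\gamma .$$

In Case 2, take $D_i=(Y_{ij})_{j\in L_1}$ and $f_0$ standard normal, so that $\kappa=t^2\theta^2|L_1|\le t^2\gamma$. In both cases the law of $(\xi,B)$ is free of the sign of $t$, so $Q_0$ is the same for both signs. Changing one $\xi_i$ costs at most $C\gamma$ by (13), plus $2\theta^2\le2\gamma$ for $Y_1$. Thus $\iota\le C\gamma$.

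In Case 3, consider only the coordinates $j\ge2$ of $a$ and $b$. Given the entries $Y_{ij}$ with $i\in S_1$ and $j\ge2$, we have $a=\hat a+a'$, where $a'\sim\mathcal N(0,\omega'I)$ and $\omega'=\omega/(1+m\omega)$. Also

$$E\|\hat a\|^2=(p-1)(\omega-\omega')\le pm\omega^2\le\nu .$$

Subtract the known contribution of the added factors, and rotate columns $2,\dots,p$ so that $\hat a$ points along the positive direction of coordinate 2. This preserves the conditional laws of $a'$, $b$ and the remaining errors. Now reveal $b_2$ and $ta'_2$. Together with the entries already conditioned on, these are independent of $\xi$ and have a law free of the sign of $t$. Condition on all of them, and take

$$D_i=Y_{i2}\sim\mathcal N(\beta_\pm\xi_i,1),\qquad\beta_\pm=\theta(\pm t\|\hat a\|+ta'_2+b_2),$$

with $f_0$ standard normal. Outside $S_1$, the columns $j\ge3$ are independent centred normal vectors given $\xi$, with covariance $I+\omega v_2v_2^T+\omega't^2\theta^2\xi\xi^T$. Hence the conditional law of $(\xi,B)$ is again free of the sign of $t$. We have $\kappa=\beta_\pm^2$, and (14) gives

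$$\iota\le2\beta_\pm^2+2\theta^2+Cp\omega^2n\theta^2\le2\beta_\pm^2+C\gamma .$$

Moreover, $E\max(\beta_+^2,\beta_-^2)\le2t^2\gamma+4\theta^2/n\le6t^2\gamma$. So $\kappa\le60t^2\gamma$ for both signs, outside a conditioning event of probability at most $0.1$.

In all three cases, Lemma 3 gives $\mathrm{KL}(Q_\pm,Q_0)\le Cnt^2\gamma^2\le Cc_1^2$, conditionally and outside that event in Case 3. By Pinsker's inequality and the triangle inequality, the total variation distance between $Q_+$ and $Q_-$ is at most $0.1+Cc_1$. This is at most $1/2$ for small $c_1$. Both mixtures put mass $1-o(1)$ on $\Theta_n$, which proves part (2).

*Part (3).* Take any parameter sequence in $\Theta_n$. Every subsequence has a further subsequence on which $n^{1/2}\gamma$ diverges or is bounded. In the first case, (11) gives an error of $O_p(n^{-1/2}+\delta)=O_p(\tau_n)$, which projection does not increase. In the second, $\tau_n$ is bounded away from zero and the projected error is at most $2C_0$. ∎
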